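# MaxVA Converges by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive optimizers scale each gradient by a step size computed from that same gradient, which biases the update. In Maximum Variation Averaging (MaxVA), the averaging coefficient depends on the gradient too. Zhu et al. proved that MaxVA converges on nonconvex stochastic problems by estimating these two effects in turn. In this paper, we prove their theorem without estimating either one. A classical completion of the square separates the progress of a step from its noise before any expectation is taken, and a telescoping sum finishes the proof. The argument gives a smaller constant, allows twice the learning rate, and removes both conditions on the averaging coefficients. It yields the rate $O(\log T/T)$, which we show is tight, and it extends to nonzero momentum.

## 1 Introduction

RMSprop [13] and Adam [7] divide each coordinate of the update by the root of a running average of squared gradients. The MaxVA rule of Zhu et al. [17] chooses the coefficient $\beta_t$ of this average anew at each step, after seeing the gradient $g_t$. Their main theorem concerns the resulting optimizer, MAdam, without momentum and with batch size $t$ at step $t$. It bounds the expected squared gradient norm at a random one of the first $T$ iterates by $O(1/\sqrt T)$.

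The proof in [17] follows Zaheer et al. [16]. It replaces the denominator $\sqrt{v_t}+\epsilon$ by the surrogate $\sqrt{\beta_t v_{t-1}}+\epsilon$ and bounds the error of the replacement. The surrogate still depends on $g_t$ through $\beta_t$, so a separate lemma splits the noise into positive and negative parts to bound the remaining bias. Finally, two conditions on the range of $\beta_t$ ensure that the descent term outweighs the errors.

In this work, we show that all of these steps can be omitted. The only property of MaxVA that matters is that its step sizes lie in a fixed interval inside $(0,1/L]$, where $L$ is the smoothness constant. The tool is the descent inequality for gradient methods with errors, as in Friedlander and Schmidt [4]. Weighted forms of it have been used for adaptive methods, notably by Guo et al. [6], and we claim no novelty for the inequality. Our contribution is to show that, applied one coordinate at a time, it gives the whole theorem of [17]. The complete proof is in Appendix A and relies on no cited result.

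## 2 Preliminary and Definitions

Products, quotients, roots and inequalities of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The objective is
$$f(\theta)=\mathbb E_{x\sim\mathcal D}[\ell(x;\theta)],\qquad \theta\in\mathbb R^d,$$
with a minimizer $\theta^*$. We fix the starting point $\theta_1$ and write
$$\Delta=f(\theta_1)-f(\theta^*),\qquad p_t=\nabla f(\theta_t),\qquad H_T=\sum_{t=1}^T\frac1t .$$

At step $t$, let $g_t$ be the average of $\nabla_\theta\ell(x;\theta_t)$ over $b_t$ fresh independent samples. Given a learning rate $\eta>0$, a constant $\epsilon>0$ and a momentum parameter $\alpha\in[0,1)$, MAdam starts from $\tilde m_0=\tilde v_0=0$ and computes
$$
\begin{aligned}
\tilde m_t&=\alpha\tilde m_{t-1}+(1-\alpha)g_t,\\
\tilde v_t&=\beta_t\tilde v_{t-1}+(1-\beta_t)g_t^2,\\
w_t&=\beta_tw_{t-1}+(1-\beta_t).
\end{aligned}
$$
It then updates
$$
\theta_{t+1}=\theta_t-h_tm_t,\qquad m_t=\frac{\tilde m_t}{1-\alpha^t},\qquad h_t=\frac{\eta\sqrt{w_t}}{\sqrt{\tilde v_t}+\epsilon}.\tag{1}
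$$

MaxVA selects $\beta_t$ by maximizing a running estimate of the gradient variance and clipping the result to $[\underline\beta,\bar\beta]\subset[0,1]$. We will not need the formula. Throughout, $\beta_t\in[0,1]^d$ may be any measurable function of the first $t$ minibatches.

## 3 Completing the Square with Adaptive Step Sizes

**Motivation.** Consider one coordinate with true gradient $p$, sampled gradient $g$ and step size $0<h\le1/L$. Its contribution to the usual smoothness bound on the change of $f$ is
$$
-hpg+\frac L2h^2g^2\;\le\;\frac h2\,(g^2-2pg)\;=\;\frac h2\,(g-p)^2-\frac h2\,p^2.\tag{2}
$$
On the left, $h$ multiplies $pg$, which can have either sign. This is why the correlation between $h$ and $g$ appears to matter. On the right, $h$ multiplies only squares, so we may replace it by its upper bound in the first term and by its lower bound in the second. The random step size is then gone, together with $\beta_t$.

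**Convergence Analysis.** We use the assumptions of [17]. The gradient $\nabla f$ is $L$-Lipschitz. (Zhu et al. assume this for each $\ell(x;\cdot)$, which implies it for $f$.) The sample gradients satisfy $\|\nabla_\theta\ell(x;\theta)\|_\infty\le G$ for all $x$ and $\theta$. For every $\theta$, each coordinate of $\nabla_\theta\ell(x;\theta)$ has variance at most $\sigma^2$. We put $s=\min(\sigma,G)$ and let $\theta_a$ be drawn uniformly from $\theta_1,\dots,\theta_T$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\alpha=0$, $w_0=1$, $b_t=t$ and $\eta\le\epsilon/L$. Then for every $T\ge1$, the iterates of MAdam satisfy*
$$
\mathbb E\|\nabla f(\theta_a)\|^2\le(G+\epsilon)\left(\frac{2\Delta}{\eta T}+\frac{ds^2H_T}{\epsilon T}\right)\le2(G+\epsilon)\left(\frac{\Delta}{\eta T}+\frac{\sigma dG}{\epsilon\sqrt T}\right).\tag{3}
$$

**Recovering the Original Bound.** Theorem 1 of [17] has the same setting, including $\alpha=0$ and $w_0=1$, with the stronger hypotheses
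$$\eta\le\frac{\epsilon}{2L},\qquad 1-\underline\beta\le\frac{\epsilon^2}{16G^2},\qquad\bar\beta\le2\underline\beta .$$
Its conclusion is
$$\mathbb E\|\nabla f(\theta_a)\|^2\le O\!\left(\frac{\Delta}{\eta T}+\frac{2\sigma dG}{\epsilon\sqrt T}\right),$$
which follows from Eq. 3.

Nothing is lost in the hidden constant. The explicit bound in the appendix of [17] has the prefactor $5(G\sqrt{\underline\beta}+\epsilon)$ and one more nonnegative term. Under the hypotheses above,
$$G\le G\sqrt{\underline\beta}+G\sqrt{1-\underline\beta}\le G\sqrt{\underline\beta}+\epsilon/4,$$
so our prefactor $2(G+\epsilon)$ is at most half of theirs.

**Momentum and Bias Correction.** Zhu et al. leave the case $\alpha\ne0$ open. Their pseudocode also starts from $w_0=0$, whereas their theorem takes $w_0=1$. One additional recursion covers the algorithm in this generality. The next result is proved in Appendix B and is not needed for Theorem 1.

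**Theorem 2.** *Let $0\le\alpha<1$, $b_t=t$ and $\eta\le(1-\alpha)\epsilon/L$. Suppose that either $w_0=1$ and $K=G+\epsilon$, or $w_0=0$, $\beta_t\le\bar\beta<1$ and $K=G+\epsilon/\sqrt{1-\bar\beta}$. Then*
$$\mathbb E\|\nabla f(\theta_a)\|^2\le K\left(\frac{2\Delta}{\eta T}+\frac{ds^2H_T}{(1-\alpha)\epsilon T}\right).$$

## 4 Tightness on Synthetic Data

Since $H_T\le1+\log T$, the first bound in Eq. 3 is $O(\log T/T)$. A noisy quadratic with linear tails shows that this order cannot be improved. Let $d=1$, let $x$ be a uniform random sign, and set
$$\ell(x;\theta)=f(\theta)+x\theta,\qquad f(\theta)=\begin{cases}\theta^2/2,&|\theta|\le1,\\ |\theta|-1/2,&\text{otherwise.}\end{cases}$$
Here $L=\sigma=1$ and $G=2$. In the setting of Theorem 1, Eq. 4 of Appendix A gives $\eta/(2+\epsilon)\le h_t\le1$. The noise $\xi_t=g_t-p_t$ is an average of $t$ independent signs, so $|\xi_t|\le1$ and $\mathbb E\xi_t^2=1/t$.

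We claim that $h_t|\xi_t|\le|p_t|+|p_{t+1}|$. If $\theta_t$ and $\theta_{t+1}$ both lie in $[-1,1]$, this follows from the update $p_{t+1}=(1-h_t)p_t-h_t\xi_t$. Otherwise the right side is at least $1$ and the left side is at most $1$. Squaring and taking expectations gives
$$\frac{\eta^2}{(2+\epsilon)^2\,t}\le2\,\mathbb E\,[p_t^2+p_{t+1}^2].$$
Summing over $t<T$ and using $H_{T-1}\ge\log T$, we obtain
$$\mathbb E|f'(\theta_a)|^2\ge\frac{\eta^2}{4(2+\epsilon)^2}\cdot\frac{\log T}{T}.$$

## 5 Related Work

Friedlander and Schmidt [4, Eq. 2.3] complete the square for the scalar step size $1/L$, note that their analysis carries over to scaled norms, and control the gradient error by growing the batch. Inequalities of this kind also underlie the variance-reduced method PAGE [9] and its preconditioned version [12]. Telescoping to bound the gradient at a random iterate is standard, following Ghadimi and Lan [5].

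The closest argument for adaptive methods is that of Guo et al. [6], who use only upper and lower bounds on the step sizes and the same identity as in Eq. 2. Their descent lemma carries two further quadratic terms, bounds them separately by the extreme step sizes, and then compares them. In our setting this requires $\eta\le\epsilon^2/(2L(G+\epsilon))$, which falls short of the range in [17] by the factor $\epsilon/(G+\epsilon)$. In Eq. 2, using $Lh\le1$ first leaves no such terms. This both removes the comparison and gives the full range.

Yun et al. [15] analyze proximal methods with general preconditioners. Their Theorem 1 already gives the order $\log T/T$ for $b_t=t$, on the smaller range $\eta\le\epsilon/(3L)$ and with zero or exponentially decaying momentum. Barakat and Bianchi [1] treat constant momentum with a Lyapunov function, under a condition on the ratio of consecutive step sizes. Our Appendix B follows the strategy of [6], with the moving-average error recursion of Wang et al. [14], and absorbs the bias correction into the averaging weights as Li et al. [8] do.

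Other analyses estimate the dependence between step size and gradient directly [2, 3, 10, 16]. Our argument avoids this because the batch size in the theorem of [17] grows. It does not give convergence at a fixed batch size, where Adam can fail [11].

## 6 Conclusion

In this paper, we proved the convergence theorem for MaxVA from a bound on its step sizes, one completed square and a telescoping sum. The proof needs no surrogate denominator, no bias estimate and no restriction on the clipping interval. It gives the exact order in $T$ and extends to momentum. It also applies to every rule for choosing $\beta_t$, so explaining the empirical advantage of maximizing the variance will require a finer kind of guarantee.

## References

1. Barakat, A., Bianchi, P.: Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. ACML (2020). arXiv:1911.07596
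2. Défossez, A., Bottou, L., Bach, F., Usunier, N.: A simple convergence proof of Adam and Adagrad. arXiv:2003.02395 (2020)
3. Dereich, S., Jentzen, A.: Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382 (2026)
4. Friedlander, M.P., Schmidt, M.: Hybrid deterministic-stochastic methods for data fitting. SIAM J. Sci. Comput. 34(3) (2012). arXiv:1104.2373
5. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23(4) (2013)
6. Guo, Z., Xu, Y., Yin, W., Jin, R., Yang, T.: A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459 (2021)
7. Kingma, D.P., Ba, J.: Adam: A method for stochastic optimization. ICLR (2015)
8. Li, H., Rakhlin, A., Jadbabaie, A.: Convergence of Adam under relaxed assumptions. NeurIPS (2023). arXiv:2304.13972
9. Li, Z., Bao, H., Zhang, X., Richtárik, P.: PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML (2021)
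10. Patitucci, F., Mokhtari, A.: Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204 (2026)
11. Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. ICLR (2018)
12. Sadiev, A., Beznosikov, A., Almansoori, A.J., Kamzolov, D., Tappenden, R., Takáč, M.: Stochastic gradient methods with preconditioned updates. arXiv:2206.00285 (2022)
13. Tieleman, T., Hinton, G.: Lecture 6.5, RMSprop. Coursera: Neural Networks for Machine Learning (2012)
14. Wang, M., Fang, E.X., Liu, H.: Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. Math. Program. 161 (2017)
15. Yun, J., Lozano, A.C., Yang, E.: A general family of stochastic proximal gradient methods for deep learning. arXiv:2007.07484 (2020)
16. Zaheer, M., Reddi, S.J., Sachan, D., Kale, S., Kumar, S.: Adaptive methods for nonconvex optimization. NeurIPS (2018)
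17. Zhu, C., Cheng, Y., Gan, Z., Huang, F., Liu, J., Goldstein, T.: MaxVA: Fast adaptation of step sizes by maximizing observed variance of gradients. ECML PKDD (2021). arXiv:2006.11918

## Appendix A. Convergence Proof

*Proof of Theorem 1.* Since $\alpha=0$ and $w_0=1$, we have $m_t=g_t$ and $w_t=1$. Each $\tilde v_t$ is a convex combination of $\tilde v_{t-1}$ and $g_t^2$, so $0\le\tilde v_t\le G^2$. Hence
$$\frac{\eta}{G+\epsilon}\le h_t\le\frac\eta\epsilon\le\frac1L.\tag{4}$$
By $L$-smoothness and Eq. 4, for every realization of the samples,
$$
\begin{aligned}
f(\theta_{t+1})-f(\theta_t)
&\le\sum_{i=1}^d\Big(-h_{t,i}\,p_{t,i}\,g_{t,i}+\frac L2h_{t,i}^2\,g_{t,i}^2\Big)\\
&\le\sum_{i=1}^d\frac{h_{t,i}}2\Big((g_{t,i}-p_{t,i})^2-p_{t,i}^2\Big)\\
&\le\frac{\eta}{2\epsilon}\|g_t-p_t\|^2-\frac{\eta}{2(G+\epsilon)}\|p_t\|^2,
\end{aligned}\tag{5}
$$
where the second line uses $Lh_{t,i}\le1$ and $g^2-2pg=(g-p)^2-p^2$.

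Each coordinate of a sample gradient has variance at most $\sigma^2$, and also at most $G^2$ because it is bounded by $G$. Given the past, $g_t$ is an average of $t$ independent sample gradients with mean $p_t$. Therefore
$$\mathbb E\|g_t-p_t\|^2\le ds^2/t.\tag{6}$$
Sum Eq. 5 over $t\le T$, use $f(\theta_{T+1})\ge f(\theta^*)$, and take expectations:
$$\frac{\eta}{2(G+\epsilon)}\sum_{t=1}^T\mathbb E\|p_t\|^2\le\Delta+\frac{\eta\,ds^2H_T}{2\epsilon}.$$
Multiplying by $2(G+\epsilon)/(\eta T)$ gives the first bound in Eq. 3. The second follows from $s^2\le\sigma G$ and $H_T\le\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

## Appendix B. Convergence Proof with Momentum

*Proof of Theorem 2.* We first check that $\eta/K\le h_t\le\eta/\epsilon$. For $w_0=1$ this follows as in Eq. 4. For $w_0=0$, induction gives $1-\bar\beta\le w_t\le1$ and $0\le\tilde v_t\le w_tG^2$ for $t\ge1$. Thus
$$\eta/h_t=\sqrt{\tilde v_t/w_t}+\epsilon/\sqrt{w_t}$$
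lies between $\epsilon$ and $K$.

Let $e_t=m_t-p_t$ and $\delta_t=\theta_{t+1}-\theta_t=-h_tm_t$. We complete the square as before, but now keep the negative term $-h_tm_t^2=-\delta_t^2/h_t$:
$$
\begin{aligned}
f(\theta_{t+1})-f(\theta_t)
&\le\sum_{i=1}^d\frac{h_{t,i}}2\big(e_{t,i}^2-p_{t,i}^2-m_{t,i}^2\big)+\frac L2\|\delta_t\|^2\\
&\le\frac\eta{2\epsilon}\|e_t\|^2-\frac\eta{2K}\|p_t\|^2-\frac12\Big(\frac\epsilon\eta-L\Big)\|\delta_t\|^2 .
\end{aligned}\tag{7}
$$

Next we bound $e_t$. For $t\ge2$, Eq. 1 gives $m_t=\rho_tm_{t-1}+(1-\rho_t)g_t$, where $\rho_t=(\alpha-\alpha^t)/(1-\alpha^t)\in[0,\alpha]$. Hence
$$e_t=\rho_t\,(e_{t-1}+p_{t-1}-p_t)+(1-\rho_t)(g_t-p_t).$$
The first summand is determined by the first $t-1$ minibatches, and the second has conditional mean zero, so their inner product has expectation zero. Convexity of the squared norm gives
$$\alpha^2\|y+z\|^2=\Big\|\alpha y+(1-\alpha)\frac{\alpha z}{1-\alpha}\Big\|^2\le\alpha\|y\|^2+\frac{\alpha^2}{1-\alpha}\|z\|^2 .$$
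Apply this with $y=e_{t-1}$ and $z=p_{t-1}-p_t$, for which $\|z\|\le L\|\delta_{t-1}\|$. Together with Eq. 6, which holds for every $\alpha$ and $w_0$, it yields
$$\mathbb E\|e_t\|^2\le\alpha\,\mathbb E\|e_{t-1}\|^2+\frac{\alpha^2L^2}{1-\alpha}\,\mathbb E\|\delta_{t-1}\|^2+\frac{ds^2}t .$$
Since $m_1=g_1$, this also holds for $t=1$ with $e_0=\delta_0=0$. All terms are finite because the gradients and step sizes are bounded. Summing and rearranging gives
$$\sum_{t=1}^T\mathbb E\|e_t\|^2\le\frac{\alpha^2L^2}{(1-\alpha)^2}\sum_{t=1}^T\mathbb E\|\delta_t\|^2+\frac{ds^2H_T}{1-\alpha}.\tag{8}$$

Now sum Eq. 7, take expectations and insert Eq. 8. Because $L\le(1-\alpha)\epsilon/\eta$, the resulting coefficient of $\sum_t\mathbb E\|\delta_t\|^2$ is
$$\frac12\left(\frac{\eta\,\alpha^2L^2}{\epsilon(1-\alpha)^2}+L-\frac\epsilon\eta\right)\le\frac{\epsilon}{2\eta}(\alpha^2-\alpha)\le0 .$$
Dropping this term leaves
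$$\frac\eta{2K}\sum_{t=1}^T\mathbb E\|p_t\|^2\le\Delta+\frac{\eta\,ds^2H_T}{2\epsilon(1-\alpha)},$$
and multiplying by $2K/(\eta T)$ completes the proof. ∎
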